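\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{counter}{Counterexample}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Classifying unanimous solution concepts in Valuation-Based Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generic solution construction runs dynamic programming on a valuation algebra without assuming an objective function. It needs only a family of extension sets. Conditions for the correctness of its algorithms are known, but they do not tell us which notions of solution meet them.

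We study this question for variable systems with a common frame, and for extension sets that ignore the names of the variables and are \emph{unanimous}: when two factors have a common extension, the extensions to their product are exactly the common ones. This strengthens the full piecewise extensibility of Roca-Lacostena and Cerquides. On any frame, such solutions are exactly the Condorcet winners of an additive skew-symmetric comparison. On a finite frame, if the names of the values are ignored too, they are exactly the optima of max-sum problems over an ordered abelian group. Counterexamples show that neither this symmetry nor unanimity can be dropped. On the real line, suppose that extensions are unique, continuous and invariant under shifts and reflection, and that disagreeing factors compromise strictly. Then solutions are the zeros of maps that add under combination and are accretive in one common $\ell_p$ norm, and every $p\in[1,\infty]$ occurs. None of these theorems assumes that the algebra contains any particular valuation.
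\end{abstract}

\section{Introduction}

Non-serial dynamic programming was developed to optimize sums of real functions \cite{BB}. Shenoy \cite{Sh} gave axioms under which it works for functions into an ordered set. Pouly and Kohlas \cite{PK} then removed the objective function and kept only the sets of extensions of partial configurations. This let them treat linear equations and path problems with the same algorithms.

Roca-Lacostena and Cerquides \cite{RC} found a gap in that theory and closed it with a new condition, piecewise extensibility. Together with Pouly \cite{RCP}, they showed that conditions of this kind are also necessary for the algorithms, and studied them for algebras induced by selective semirings. These works aim at the most general theory of dynamic programming. They leave open what was gained by removing the objective function, since outside optimization the axioms are supported only by a few examples.

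We determine the solution concepts themselves. Throughout, the variables share a frame, their names do not matter, and the extension sets are unanimous (Definition~\ref{def:unan}). Our contributions are the following.
\begin{enumerate}
\item On an arbitrary frame, the solutions are the Condorcet winners of a pairwise comparison that adds over the factors (Theorem~\ref{thm:any}).
\item On a finite frame whose values are interchangeable, nothing was gained. The axioms force an objective function, for which combination is addition and projection is maximization (Theorem~\ref{thm:fin}). Counterexamples~\ref{cx:reach} and~\ref{cx:bonus} show that both interchangeability and unanimity are needed.
\item On the real line, assume also that extensions are unique and continuous, invariant under rigid motions, and compromising (Definition~\ref{def:real}). Then the axioms force a system of possibly nonlinear equations, accretive in $\ell_p$ for a single $p$ (Theorem~\ref{thm:real}). Gradients of smooth strongly convex functions lie at $p=2$, and discounted Bellman equations \cite{Den} lie at $p=\infty$.
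\end{enumerate}

The closest earlier results concern a single variable. There, unanimity is the reinforcement axiom of Smith \cite{Sm} and Young \cite{Yo}. Theorem~\ref{thm:any} extends Pivato's theorem on balance rules \cite{Pi}, with comparisons in the style of Fishburn \cite{Fi}. Lemma~\ref{lem:one} is the characterization of scoring rules by Young, Myerson \cite{My} and Pivato, which we reprove in the form we need. Barczy and P\'ales \cite{BP} obtain an estimating equation for one real variable from strict internality and an Archimedean axiom. Our setting has interacting variables and a projection operation, and on the real line we derive the Archimedean property.

We also use the four-cycle criterion for potential games \cite{MS} and a local-global principle for polynomials due to Dong \cite{Do}. Results in a similar spirit are known for cost-sharing games \cite{GMW} and for feedback systems \cite{KS}. Both start from numerical models, and in the second the Euclidean norm is part of the hypothesis.

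\section{Background}

We first recall valuation algebras and extension sets. Then we state the two kinds of hypotheses used in the paper.

\subsection{Valuation algebras and extension sets}

Let $V$ be a countably infinite set of variables, all with the same frame $\Omega$, where $|\Omega|\ge2$. Domains are finite subsets of $V$. The restriction of a tuple $z$ to $X$ is written $z_X$. A function on $\Omega^X$ is applied to longer tuples by restriction.

A \emph{valuation algebra} is a commutative monoid $(\Phi,\times,e)$ with a domain $d(\phi)$ for each $\phi$, and a projection $\phi^{\downarrow X}$ for each $X\subseteq d(\phi)$. The axioms are $d(e)=\emptyset$, $d(\phi\times\psi)=d(\phi)\cup d(\psi)$, $d(\phi^{\downarrow X})=X$, $\phi^{\downarrow d(\phi)}=\phi$, $(\phi^{\downarrow Y})^{\downarrow X}=\phi^{\downarrow X}$ for $X\subseteq Y$, and
\begin{equation}\label{eq:comb}
(\phi\times\psi)^{\downarrow Z}=\phi\times\psi^{\downarrow Z\cap d(\psi)}\qquad\text{for } d(\phi)\subseteq Z\subseteq d(\phi)\cup d(\psi).
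\end{equation}

\begin{defn}[Extension sets \cite{PK,RC}]
A \emph{family of extension sets} $\mathcal E$ assigns to each $\phi$, each $X\subseteq d(\phi)$ and each $x\in\Omega^X$ a nonempty set $E_\phi(x)\subseteq\Omega^{d(\phi)}$ of tuples that agree with $x$, so that for $X\subseteq Y\subseteq d(\phi)$,
\begin{equation}\label{eq:two}
E_\phi(x)=\{z \mid z_Y\in E_{\phi^{\downarrow Y}}(x)\text{ and } z\in E_\phi(z_Y)\}.
\end{equation}
We call $x$ the \emph{evidence} and the variables outside $X$ \emph{free}. The solutions of $\phi$ are the extensions of the empty tuple.
\end{defn}

We require the sets to be nonempty so that the \textsc{Extend} phase of \cite{RC} can always proceed. By \eqref{eq:two}, the set $E_{\phi^{\downarrow Y}}(x)$ consists of the restrictions of the members of $E_\phi(x)$, and
\begin{equation}\label{eq:arrow}
z\in E_\phi(x)\quad\Longrightarrow\quad E_\phi(z_Y)=\{y\in E_\phi(x)\mid y_Y=z_Y\}.
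\end{equation}

\subsection{Unanimity and invariance}

Let $x$ be evidence on $X\subseteq d(\phi)\cup d(\psi)$. A tuple $z$ on $d(\phi)\cup d(\psi)$ is a \emph{common extension} of $x$ if $z_{d(\phi)}\in E_\phi(x_{X\cap d(\phi)})$ and $z_{d(\psi)}\in E_\psi(x_{X\cap d(\psi)})$.

\begin{defn}\label{def:unan}
The family $\mathcal E$ is \emph{fully piecewise extensible} \cite{RC} if $E_{\phi\times\psi}(x)$ is the set of common extensions whenever $X\supseteq d(\phi)\cap d(\psi)$. It is \emph{unanimous} if the same holds whenever a common extension exists.
\end{defn}

If $X$ contains the shared variables, a common extension always exists. So unanimity implies full piecewise extensibility. By induction, it also applies to products of several factors.

\begin{example}
Let $R$ be an ordered abelian group; orders are total throughout. In the \emph{max-sum algebra} over $R$, valuations are functions $\Omega^X\to R$ on a finite frame, combination adds, projection maximizes, and $E_\phi(x)$ is the set of maximizers that agree with $x$. This family is unanimous.
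\end{example}

\paragraph{Invariance.}
We transform tuples by maps $(\gamma z)_{\pi(v)}=g_v(z_v)$, where $\pi$ permutes $V$ and each $g_v$ permutes $\Omega$. All such maps are called \emph{relabelings}. Those with every $g_v$ the identity are \emph{renamings}. For $\Omega=\R$, those with $g_v(t)=\sigma t+a_v$ and a common sign $\sigma=\pm1$ are \emph{rigid motions}.

\begin{defn}
The family $\mathcal E$ is \emph{invariant} under one of these groups if the group acts on $\Phi$ so that
\[
d(\gamma\phi)=\pi(d(\phi)),\qquad \gamma(\phi\times\psi)=\gamma\phi\times\gamma\psi,\qquad E_{\gamma\phi}(\gamma x)=\gamma E_\phi(x),
\]
and $\gamma\phi$ depends only on $\phi$ and on $\pi(v)$ and $g_v$ for $v\in d(\phi)$.
\end{defn}

Individual valuations need not be symmetric. Invariance only says that a problem can be restated with other labels, and that its solutions are relabeled accordingly.

\section{Generic solutions need not be optima}

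An \emph{objective} for $\phi$ is a function from $\Omega^{d(\phi)}$ to an ordered set such that each $E_\phi(x)$ is the set of its maximizers among the tuples that agree with $x$. A \emph{step} from $z$ fixes some variables as in $z$ and moves to their extension, provided that this is unique and differs from $z$. A step raises any objective strictly. Hence a cycle of steps shows that there is no objective.

Both counterexamples use \emph{formal products}. A valuation is a finite multiset of atoms, each attached to some variables, together with a set of visible variables, which is its domain. The other variables are hidden, and are identified up to the symmetry group in question. Combination takes the union after making the hidden variables disjoint, and projection hides variables. This is a valuation algebra.

It suffices to define extension sets when all variables are visible, and to check \eqref{eq:arrow}. Restricting these sets to the visible variables then gives \eqref{eq:two}. It also preserves both properties in Definition~\ref{def:unan}, because hidden variables are never shared.

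\begin{counter}\label{cx:reach}
On $\Omega=\{0,1\}$ there is a unanimous family, invariant under renamings, in which some valuation has no objective.
\end{counter}

\begin{proof}
The atoms are arcs $u\to v$. A free variable gets the value $1$ if and only if it is reached from an evidence variable of value $1$ along a path whose later vertices are free. Fixing more variables at these values changes nothing, which gives \eqref{eq:arrow}.

Let $z$ be a common extension. Each free variable with value $1$ is reached within one of the factors. No arc of either factor leads from a $1$ to a free $0$. So $z$ is the extension to the product.

On the directed triangle, a step with one free variable copies the value of its predecessor. This gives the cycle $100,110,010,011,001,101,100$.
\end{proof}

\begin{counter}\label{cx:bonus}
On $\Omega=\{0,1\}$ there is a fully piecewise extensible family, invariant under all relabelings, in which some valuation has no objective.
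\end{counter}

\begin{proof}
The atoms are the relabeled copies of the following function of $u$, $v$ and $w=(w_1,w_2)$.
\[
\begin{array}{c|cccc}
f(uv,w)& w=00&01&10&11\\\hline
uv=00&6&10&5&1\\
11&1&2&5&1\\
01&0&3&4&0\\
10&0&0&0&0
\end{array}
\]
Call an atom \emph{active} if its variables $u,v$ are both free and occur in no other atom. The extensions are the maximizers of the sum of the atoms, where each active atom earns a bonus of $6$ when $uv=11$. This rule is invariant. If the evidence covers the variables shared by two factors, an atom is active in the product if and only if it is active in its own factor. So the rule is fully piecewise extensible.

We check \eqref{eq:arrow} by fixing one more variable at its value in an extension. The function being maximized changes only if this variable is the $u$ or $v$ of an active atom. Let $m$ be the maximum before the change. The table gives
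\[
f(01,w),\ f(10,w)\ <\ \max\{f(00,w),\,f(11,w)+6\}-6\qquad\text{for all } w .
\]
So every tuple with $u\ne v$ scores less than $m-6$, before and after the change. The remaining tuples that agree with the new evidence all lose the same amount, either $0$ or $6$. Hence the new maximizers are the old ones that agree with the new evidence.

For a single atom, free in turn $\{u,v\}$, $w_2$, $u$, $\{w_1,w_2\}$, $v$ and $w_1$. This gives the cycle
\[
(00,00),\ (11,00),\ (11,01),\ (01,01),\ (01,10),\ (00,10),\ (00,00).\qedhere
\]
\end{proof}

\section{Classifying generic solutions}

We treat arbitrary frames first, then finite frames, and finally the real line. Each subsection opens with its theorem, and the three proofs are independent.

\subsection{Arbitrary frames}

\begin{thm}\label{thm:any}
Let $\mathcal E$ be invariant under renamings. Then $\mathcal E$ is unanimous if and only if there are an ordered abelian group $R$ and functions $B_\phi:\Omega^{d(\phi)}\times\Omega^{d(\phi)}\to R$, invariant under renamings and with $B_\phi(z,y)=-B_\phi(y,z)$, that have the following property. For every product $\phi=\phi_1\times\dots\times\phi_n$, every $z\in E_\phi(x)$ and every $y$ that agrees with $x$,
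\begin{equation}\label{eq:cond}
\sum_i B_{\phi_i}(z,y)\ge0,\qquad\text{with equality if and only if } y\in E_\phi(x).
\end{equation}
\end{thm}

Thus the extensions are exactly the tuples that lose to no other tuple in the summed comparison.

\paragraph{Duels.}
A \emph{type} is a triple $\langle\phi,z,y\rangle$ with $z,y\in\Omega^{d(\phi)}$, taken up to simultaneous renaming. Its \emph{opposite} is $\langle\phi,y,z\rangle$. Let $A$ be the rational vector space generated by the types, subject to the relations that opposite types sum to zero.

A \emph{duel} consists of factors $\phi_1,\dots,\phi_n$ with product $\phi$ and tuples $z,y$ such that $z\in E_\phi(z_Y)$, where $Y=\{v\mid z_v=y_v\}$. It is \emph{tied} if also $y\in E_\phi(z_Y)$. Its \emph{vector} is $\sum_i\langle\phi_i,z_{d(\phi_i)},y_{d(\phi_i)}\rangle\in A$. By \eqref{eq:arrow}, each comparison in \eqref{eq:cond} is a duel, and it is tied if and only if $y\in E_\phi(x)$.

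\begin{lem}\label{lem:duel}
Let $\mathcal E$ be unanimous and invariant under renamings. If the vectors of a finite list of duels sum to zero, then all these duels are tied.
\end{lem}

\begin{proof}
The hypothesis says that each type occurs among the factors as often as its opposite. Let $T$ be the finite set of pairs $(z_v,y_v)$ that occur, together with their reverses. Choose distinct variables indexed by $T\times\{1,\dots,L\}$, where $L$ bounds the number of variables in a duel. Let $\hat z$ and $\hat y$ assign $a$ and $b$, respectively, to the variable $(a,b,l)$.

An \emph{embedding} of a duel is an injection that sends each of its variables $v$ to a variable of the form $(z_v,y_v,l)$. Let $N$ be a common multiple of the numbers of embeddings of the duels. Take $N$ renamed copies of the product of each duel, using all its embeddings equally often. Let $\chi$ be the product of all the copies.

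A uniformly random embedding of a duel restricts to a uniformly random embedding of each factor. So the multiset of $N$ valuations contributed by a factor depends only on its type. The renaming $\theta:(a,b,l)\mapsto(b,a,l)$ takes this multiset to the one for the opposite type. Hence $\theta\chi=\chi$.

Restrict $\hat z$ and $\hat y$ to $d(\chi)$, and let $\hat x$ be the part on which they agree. Then $\hat z$ is a common extension of $\hat x$ to all the copies. By unanimity, $E_\chi(\hat x)$ is the set of common extensions. Since $\theta$ fixes $\chi$ and $\hat x$, this set also contains $\theta\hat z=\hat y$. So every duel is tied.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Let $\mathcal E$ be unanimous, and let $P\subseteq A$ be the rational convex cone generated by the vectors of duels. The vector of a tied duel lies in $P\cap-P$, because the duel can be reversed. By Lemma~\ref{lem:duel}, the vector of any other duel does not. The image of $P$ in $R=A/(P\cap-P)$ is a pointed cone. By Zorn's lemma it is contained in the nonnegative cone of a total order. Let $B_\phi(z,y)$ be the class of $\langle\phi,z,y\rangle$. Then \eqref{eq:cond} holds.

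Conversely, assume \eqref{eq:cond}. Let $z$ be a common extension of $x$ to $\phi$ and $\psi$, and let $y\in E_{\phi\times\psi}(x)$. Then $B_\phi(z,y)\ge0$ and $B_\psi(z,y)\ge0$, while their sum is at most zero. So both vanish. By the equality clause, $y$ is a common extension and $z\in E_{\phi\times\psi}(x)$.
\end{proof}

\subsection{Finite frames}

Optimization is the case $B_\phi(z,y)=f_\phi(z)-f_\phi(y)$. On a finite frame, symmetry between the values leaves no other possibility.

\begin{thm}\label{thm:fin}
Let $\Omega$ be finite and let $\mathcal E$ be invariant under relabelings. Then $\mathcal E$ is unanimous if and only if there are an ordered abelian group $R$ and functions $f_\phi:\Omega^{d(\phi)}\to R$ such that each $f_\phi$ is an objective for $\phi$ and, up to additive constants,
\[
f_{\phi\times\psi}=f_\phi+f_\psi,\qquad f_{\phi^{\downarrow Y}}(y)=\max_{z:\,z_Y=y}f_\phi(z),\qquad f_{\gamma\phi}(\gamma z)=f_\phi(z).
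\]
\end{thm}

The ``if'' part is immediate. For the rest of this subsection, assume that $\mathcal E$ is unanimous and invariant under relabelings, and write $\Omega=\{0,\dots,q-1\}$. We build $R$ from problems with one free variable. The main step is to control problems with two free variables, and projection then gives the general case.

\paragraph{Groups of local problems.}
Fix a finite set $S\subseteq V$. Let $C(\phi)\subseteq\Omega^S$ be the set of assignments to $S$ that extend the evidence $0$ on $d(\phi)\setminus S$. Variables in $S\setminus d(\phi)$ are unconstrained. By unanimity, $C(\phi\times\psi)=C(\phi)\cap C(\psi)$ whenever this intersection is nonempty.

Identify $\phi$ and $\psi$ if $C(\phi\times\chi)=C(\psi\times\chi)$ for all $\chi$. This is a congruence, and every $\phi$ with $C(\phi)=\Omega^S$ is identified with $e$. The product of all $g\phi$, for $g\in\mathrm{Sym}(\Omega)^S$, is invariant under a group that is transitive on $\Omega^S$. So it is identified with $e$, and the quotient is an abelian group.

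We write this group additively. Since $C(ns)=C(s)$ for $n\ge1$, it is torsion-free. Let $W_S$ be its tensor product with $\Q$, and put $C(s/n)=C(s)$. For $s,t\in W_S$,
\begin{equation}\label{eq:reinf}
C(s+t)=C(s)\cap C(t)\ \text{ if this is nonempty},\qquad C(s)=\Omega^S\iff s=0 .
\end{equation}

A relabeling with $g_v(0)=0$ for all $v\notin S$ induces an isomorphism $W_S\to W_{\pi(S)}$ that respects $C$. If it also fixes the variables of $S$ and their values, this isomorphism is the identity. Indeed, on the class $s$ of a given valuation we may replace it by such a relabeling $\gamma$ of finite order $k$. The elements $\gamma^i(s-\gamma s)$, for $0\le i<k$, have the same set $C$ and sum to zero. By \eqref{eq:reinf}, $s=\gamma s$.

We can therefore allow arbitrary evidence. For $z\in\Omega^V$, let $[\phi\mid z]_S$ be the class of $\gamma\phi$, where $\gamma$ fixes the variables of $S$ and their values and sends $z$ to $0$ outside $S$. This class does not depend on $\gamma$. It is additive in $\phi$ and equivariant under relabelings, and its set $C$ describes the extensions of $z_{d(\phi)\setminus S}$ to $\phi$. Renaming identifies all the spaces $W_{\{v\}}$ with a single space $W$.

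\begin{lem}\label{lem:one}
There are an ordered rational vector space $R$ and an equivariant isomorphism between $W$ and $R^\Omega$ modulo constants, under which $C$ becomes $\argmax$.
\end{lem}

\begin{proof}
Let $\Sigma=\mathrm{Sym}(\Omega)$, and let $\Sigma_a$ be the stabilizer of $a$. Let $R\subseteq W$ be the subspace fixed by $\Sigma_0$. For nonzero $r\in R$, the set $C(r)$ is $\{0\}$ or $\Omega\setminus\{0\}$. By \eqref{eq:reinf}, $C(r)$ and $C(-r)$ are disjoint. So declaring $r>0$ when $C(r)=\{0\}$ orders $R$.

Write $r[a]=gr$ for any $g\in\Sigma$ with $g(0)=a$. For $h\in R^\Omega$, put $\iota(h)=\sum_a h(a)[a]$. Constants are sent to $\Sigma$-invariant elements, which are zero. If we normalize $\max h=0$, the term $h(a)[a]$ has the set $\Omega\setminus\{a\}$ when $h(a)<0$, and the set $\Omega$ otherwise. Hence $C(\iota(h))=\argmax h$, and the kernel of $\iota$ consists of the constants.

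By Maschke's theorem, the image of $\iota$ has a $\Sigma$-invariant complement. Let $s$ lie in this complement, take $a\in C(s)$, and put $t=\sum_{g\in\Sigma_a}gs$. This element lies in the complement. It is fixed by $\Sigma_a$, so it also lies in the image. Thus $t=0$. All the sets $C(gs)$ contain $a$, so $C(s)\supseteq C(t)=\Omega$ and $s=0$. Hence $\iota$ is onto.
\end{proof}

\paragraph{Two free variables.}
Let $S=\{u,v\}$ and $s\in W_S$. Fixing $v=b$ gives an element of $W$, which we view as a function $A_s(\cdot,b)$ defined up to a constant. Fixing $u=a$ gives $A'_s(a,\cdot)$ in the same way. These operations are additive on valuations. By \eqref{eq:arrow} they vanish on valuations with $C=\Omega^S$, so they are well defined and linear on $W_S$. Equation \eqref{eq:arrow} also gives:

\begin{itemize}
\item[(L)] If $(a,b)\in C(s)$, then $C(s)$ meets the two lines through $(a,b)$ exactly in the maximizers of $A_s(\cdot,b)$ and of $A'_s(a,\cdot)$.
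\end{itemize}

\begin{lem}\label{lem:twovar}
For each $s\in W_{\{u,v\}}$ there is a function $f_s:\Omega^2\to R$, unique up to a constant, whose restrictions to lines are given by $A_s$ and $A'_s$. Moreover, $C(s)=\argmax f_s$.
\end{lem}

\begin{proof}
Let $\tau$ be the transposition of the values $0$ and $1$. Let $\tau_u$ and $\tau_v$ apply it to one variable, and let $\theta$ exchange the two variables. Put $\eta(0)=1$, $\eta(1)=-1$, and $\eta(a)=0$ for $a\ge2$.

\emph{Existence.} Let $\alpha=A_s(0,0)-A_s(1,0)-A_s(0,1)+A_s(1,1)$, and define $\alpha'$ from $A'_s$ in the same way. The element $s_0=(1-\tau_u)(1-\tau_v)s$ has
\[
A_{s_0}=\alpha\,\eta(a)\eta(b),\qquad A'_{s_0}=\alpha'\eta(a)\eta(b).
\]
So $t=s_0-\theta s_0$ has $A_t=(\alpha-\alpha')\eta(a)\eta(b)$ and $A'_t=-(\alpha-\alpha')\eta(a)\eta(b)$.

Suppose that $\alpha\neq\alpha'$. Replacing $s$ by $-s$, we may assume $\alpha>\alpha'$. Let $(a,b)\in C(t)$. By (L), if $b\in\{0,1\}$ then $a=b$, and if $a\in\{0,1\}$ then $b=1-a$. So $a,b\ge2$. But then $A_t(\cdot,b)$ is constant, and (L) gives $(0,b)\in C(t)$, which we have just excluded. Thus $\alpha=\alpha'$.

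By relabeling, all mixed differences of $A_s$ and $A'_s$ agree. So $A_s-A'_s$ is a function of $a$ plus a function of $b$, and $f_s$ exists.

If $f_s$ is constant, then (L) gives $C(s)=\Omega^2$ and $s=0$. Hence $s\mapsto f_s$ is linear, equivariant and injective modulo constants, and we identify $s$ with $f_s$. The image contains every function of $a$ alone. This follows from Lemma~\ref{lem:one}, because the valuations representing $W_{\{u\}}$ can be renamed to avoid $v$. It likewise contains every function of $b$ alone.

\emph{Optimality.} We may assume $R\ne0$. Let $x\in C(s)$ and $f_s(y)\ge f_s(x)$. We must show that $f_s(y)=f_s(x)$ and $y\in C(s)$. If $x$ and $y$ lie on a line, this is (L). Otherwise we relabel so that $x=(0,0)$ and $y=(1,1)$.

Let $K=\{0,1\}^2$. There are $h,k\in R$ such that $f_s$ agrees on $K$, up to a constant, with
\[
s'=\tfrac{\alpha}{4}\eta(a)\eta(b)+h\,\eta(a)+k\,\eta(b).
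\]
This function lies in $W_S$, since its first term is $s_0/4$. We have $2(h+k)=f_s(x)-f_s(y)\le0$.

Choose $M\in R$ greater than the difference between the maximum and the minimum of each of $s$, $s'$ and $s-s'$. Put $m=-M(\mathbf 1_{a\ge2}+\mathbf 1_{b\ge2})$. By (L), we have $C(s'+m)\subseteq K$ and $C(m)=C(s-s'+m)=K$. Applying \eqref{eq:reinf} to two decompositions of $s+2m$ gives
\[
C(s)\cap K=C(s+2m)=C(s'+m).
\]
Let $n=-(h+k)\eta(b)$. By (L), $C(n)$ is the set of maximizers of $n$, and it contains $x$. Therefore
\[
x\in C(s'+m)\cap C(n)=C(s'+m+n).
\]
The function $s'+m+n=\frac\alpha4\eta(a)\eta(b)+h(\eta(a)-\eta(b))+m$ is invariant under $(a,b)\mapsto(\tau b,\tau a)$, which exchanges $x$ and $y$. So $y$ also lies in $C(s'+m)\cap C(n)$. From $y\in C(s'+m)$ we get $y\in C(s)$. From $y\in C(n)$ we get $h+k=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fin}]
The classes $[\phi\mid z]_{\{v\}}$ assign a difference in $R$ to each move that changes one variable. These differences sum to zero around any cycle within a line. By Lemma~\ref{lem:twovar}, they also sum to zero around any square. Such cycles generate all cycles of moves, so the differences come from a function $f_\phi$, unique up to a constant. It is additive and equivariant, because the classes are. By Lemmas~\ref{lem:one} and~\ref{lem:twovar}, it describes the extension sets when at most two variables are free.

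Next let $w\in d(\phi)$, $Y=d(\phi)\setminus\{w\}$ and $v\in Y$. Fix evidence $x$ on $Y\setminus\{v\}$. Let $\kappa$ be the product of the valuations $g(\phi^{\downarrow Y})$, where $g$ runs over the nonidentity permutations of the values of $v$. The valuation $\phi^{\downarrow Y}\times\kappa$ is invariant under all these permutations, so every value of $v$ extends $x$ to it. This has two consequences.

First, $f_\kappa=-f_{\phi^{\downarrow Y}}$ on the line defined by $x$, up to a constant. Second, $(\phi\times\kappa)^{\downarrow Y}=\phi^{\downarrow Y}\times\kappa$ by \eqref{eq:comb}, so every value of $v$ occurs in $E_{\phi\times\kappa}(x)$. This set consists of the maximizers of $f_\phi+f_\kappa$ in the two free variables $v$ and $w$.

It follows that $\max_w f_\phi-f_{\phi^{\downarrow Y}}$ is constant on the line. As $v$ and $x$ are arbitrary, it is constant on $\Omega^Y$. Eliminating variables one at a time gives the formula for every projection.

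Finally, we use induction on the number of free variables. Take $w$ free and apply \eqref{eq:two} with $Y=d(\phi)\setminus\{w\}$. It says that $z\in E_\phi(x)$ if and only if $z_Y$ maximizes $\max_wf_\phi$ given $x$, and $z_w$ maximizes $f_\phi$ given $z_Y$. So $f_\phi$ is an objective.
\end{proof}

Within this class, any interaction between variables already makes the problem hard on general graphs.

\begin{cor}
For a unanimous, relabeling-invariant family on a finite frame, either every $f_\phi$ is a sum of functions of one variable, or there is a valuation $\chi$ such that extending given evidence to a product of renamed copies of $\chi$ is NP-hard under Turing reductions.
\end{cor}

\begin{proof}
If some mixed difference is nonzero, then one of the classes $\pm s_0$ above gives a valuation $\chi$ with objective $-J\eta(z_u)\eta(z_v)$, where $J>0$, under the evidence $0$ on its other variables. Put a copy on each edge of a graph, with fresh evidence variables. The total objective is affine in each $\eta(z_u)$. So an optimum can be rounded to $\eta=\pm1$ without loss, which gives a maximum cut.
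\end{proof}

\subsection{The real line}

Now let $\Omega=\R$.

\begin{defn}\label{def:real}
The family $\mathcal E$ is \emph{well-posed} if each $E_\phi(x)$ is a single point $\ext_\phi(x)$, which depends continuously on $x$. The \emph{response} $\beta^v_\phi(z)$ is the value of $v$ in $\ext_\phi(z_{d(\phi)\setminus\{v\}})$. A well-posed family is \emph{compromising} if, for $v\in d(\phi)\cap d(\psi)$, the response $\beta^v_{\phi\times\psi}(z)$ lies strictly between $\beta^v_\phi(z)$ and $\beta^v_\psi(z)$ whenever these two differ.
\end{defn}

Let $1\le p\le\infty$, with conjugate exponent $p^*$. A vector $j$ is \emph{dual} to $u$ if $\langle j,u\rangle=\|j\|_{p^*}\|u\|_p$. A map $F:\R^X\to\R^X$ is \emph{$p$-accretive} if, for some $c\ge0$,
\begin{equation}\label{eq:accr}
\langle j,F(z)-F(y)\rangle\ge c\,\langle j,z-y\rangle\qquad\text{whenever $j$ is dual to $z-y$.}
\end{equation}
It is \emph{strongly} $p$-accretive if we can take $c>0$. See \cite{Dei} for this notion and for the Brouwer degree, and \cite{DJPB} for algorithms. For $p=2$ it is monotonicity. If $T$ is a contraction in the supremum norm, then $z-T(z)$ is strongly $\infty$-accretive.

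\begin{thm}\label{thm:real}
Let $\mathcal E$ be unanimous, invariant under rigid motions, well-posed and compromising. Then there are an exponent $p\in[1,\infty]$ and continuous $p$-accretive maps $F^\phi:\R^{d(\phi)}\to\R^{d(\phi)}$ with the following properties, where $F^\phi_v=0$ for $v\notin d(\phi)$.
\begin{enumerate}
\item[(a)] $F^{\phi\times\psi}=F^\phi+F^\psi$, and $F^{\gamma\phi}_{\pi(v)}(\gamma z)=\sigma F^\phi_v(z)$ for each rigid motion $\gamma$.
\item[(b)] For $v\in d(\phi)$, the number $F^\phi_v(z)$ has the sign of $z_v-\beta^v_\phi(z)$.
\item[(c)] $F_v^{\phi^{\downarrow Y}}(y)=F^\phi_v(\ext_\phi(y))$ for $v\in Y$ and $y\in\R^Y$.
\item[(d)] $\ext_\phi(x)$ is the only $z$ that agrees with $x$ and has $F^\phi_v(z)=0$ for all free $v$.
\end{enumerate}
The maps are unique up to a common positive factor.

Conversely, for each $p$, the continuous strongly $p$-accretive maps form a valuation algebra $\Phi_p$ under the rules (a), (c) and (d). It satisfies all the hypotheses, and it admits no exponent other than $p$.
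\end{thm}

We call $F^\phi$ the \emph{force} of $\phi$. These algebras go beyond optimization. For example, the force $(z_1-z_2,\,z_1+z_2)$ lies in $\Phi_2$ and has the cycle of steps $(1,1)$, $(1,-1)$, $(-1,-1)$, $(-1,1)$, $(1,1)$.

\paragraph{Constructing the forces.}
In the next two lemmas $\mathcal E$ satisfies the hypotheses of Theorem~\ref{thm:real}. We may assume that some valuation has a nonempty domain.

\begin{lem}\label{lem:force}
There are continuous real maps $F^\phi$ satisfying (a) and (b), unique up to a common positive factor. Moreover, for all $v\in V$ and $t,c\in\R$, some valuation $\kappa$ with domain $\{v\}$ has $F^\kappa_v(t)=c$.
\end{lem}

\begin{proof}
\emph{An ordered group.} Fix a variable $o$. Put $s(\phi)=-\sgn\beta^o_\phi(0)$ if $o\in d(\phi)$, and $s(\phi)=0$ otherwise. By unanimity and compromise, $s(\phi\times\psi)=s(\phi)$ whenever $s(\psi)\in\{0,s(\phi)\}$.

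Identify $\phi$ and $\psi$ if $s(\phi\times\chi)=s(\psi\times\chi)$ for all $\chi$. Let $r$ be the reflection $z\mapsto-z$. Then $s(r\phi)=-s(\phi)$. The product $\phi\times r\phi$ is fixed by $r$, so it has sign $0$ and is identified with $e$. The quotient is therefore an abelian group $R$, totally ordered by the sign $s$.

A renaming that fixes $o$ preserves this order. On a given valuation it agrees with such a renaming of finite order, so it acts trivially on $R$. Define $F^\phi_v(z)\in R$ as the class of $\gamma\phi$, where $\gamma$ is any rigid motion with $\sigma=1$ that sends $v$ to $o$ and $z$ to $0$. This does not depend on $\gamma$, and (a) and (b) hold in $R$.

\emph{Monotonicity.} Let $\mathcal K$ be the set of functions $k:\R\to R$ obtained from some $F^\phi_v$, with $v\in d(\phi)$, by varying $z_v$ and fixing the other variables. By (a), we may take $v=o$ and the fixed values $0$. So $\mathcal K$ is closed under sums, under shifts, and under $k(t)\mapsto-k(-t)$. By (b), each $k\in\mathcal K$ has the sign of $t-b$ for some $b\in\R$.

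For $m\in\R$, the function $k_m(t)=k(m+t)-k(m-t)$ lies in $\mathcal K$ and is odd. Hence it is positive for $t>0$. So every $k\in\mathcal K$ is strictly increasing.

\emph{The Archimedean property.} Call two positive elements of $R$ \emph{comparable} if each is at most an integer multiple of the other. Let $k\in\mathcal K$ be odd and let $a>0$. The function $2k(t)+k(t-2a)$ lies in $\mathcal K$, is negative at $0$, and is positive at $a$. So $k(2a-t)=2k(t)$ for some $t\in(0,a)$. Thus the values of $k$ near $a$ are comparable. Since $(0,\infty)$ is connected, all positive values of $k$ are comparable.

If $k'\in\mathcal K$ is also odd, then $k(t)+k'(t-1)$ has a zero in $(0,1)$. So $k$ and $k'$ share a positive value. Finally, each positive element of $R$ equals $k(0)$ for some $k\in\mathcal K$ with zero $b<0$. It is then the value of the odd function $k_{b/2}$ at $-b/2$.

Hence $R$ is Archimedean. By H\"older's theorem \cite{Fu}, it has an order embedding in $\R$, unique up to a positive factor. We fix one. Any real maps satisfying (a) and (b) give such an embedding through $\phi\mapsto F^\phi_o(0)$, and are determined by it. This proves uniqueness.

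\emph{Continuity.} Suppose that $k\in\mathcal K$ jumps at $t_0$. Shifts of $k$ provide functions $k'\in\mathcal K$ that are continuous at $t_0$, with $k'(t_0)$ of either sign. Choose such a $k'$ and positive integers $m,n$ so that $-\frac mn k'(t_0)$ lies strictly between the one-sided limits of $k$ at $t_0$ and differs from $k(t_0)$. Then $nk+mk'\in\mathcal K$ has no zero, a contradiction.

So every $k\in\mathcal K$ is continuous, and its range contains a neighborhood of $0$. Projection provides a valuation with a single variable. Its powers, shifted and renamed, prove the last assertion of the lemma.

Now let $c<F^\phi_v(z)$, and choose $\kappa$ with domain $\{v\}$ and $F^\kappa_v(z_v)=-c$. By (b), $z_v>\beta^v_{\phi\times\kappa}(z)$. Responses are continuous, so the same inequality holds at every $y$ near $z$. There we have $F^\phi_v(y)>-F^\kappa_v(y_v)$, and the right side tends to $c$ as $y\to z$. Thus $F^\phi_v$ is lower semicontinuous. Upper semicontinuity is proved in the same way.
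\end{proof}

\begin{lem}\label{lem:deg}
Properties (c) and (d) hold. Moreover, fix evidence $x$ with a nonempty set $S$ of free variables. Then the unique zero of the map $y\mapsto F^\phi_S(x,y)$ on $\R^S$ has Brouwer index $+1$.
\end{lem}

\begin{proof}
By \eqref{eq:arrow} and (b), the force of each free variable vanishes at an extension.

For (c), let $z=\ext_\phi(y)$. Choose $\kappa$ with domain $\{v\}$ and $F^\kappa_v(y_v)=-F^{\phi^{\downarrow Y}}_v(y)$, and put $\chi=\phi\times\kappa$. By \eqref{eq:comb}, $\chi^{\downarrow Y}=\phi^{\downarrow Y}\times\kappa$. So by (b), $y$ extends $y_{Y\setminus\{v\}}$ to $\chi^{\downarrow Y}$. By unanimity, $\ext_\chi(y)=z$. Then \eqref{eq:two} gives $\ext_\chi(y_{Y\setminus\{v\}})=z$. Hence $F^\chi_v(z)=0$, which is (c).

For (d), suppose that all free forces vanish at $z$. Pick a free variable $w$ and put $Y=d(\phi)\setminus\{w\}$. By (b), $z=\ext_\phi(z_Y)$. By (c), the free forces of $\phi^{\downarrow Y}$ vanish at $z_Y$. Induction on the number of free variables and \eqref{eq:two} give $z=\ext_\phi(x)$.

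For the index, write the free variables as $(y',t)$, where $t$ is the value of $w$. Write the map as $(f',f_w)$, and let $b(y')$ be the response of $w$. For $\lambda\in[0,1]$, consider
\[
H_\lambda(y',t)=\Bigl(f'\bigl(y',(1-\lambda)t+\lambda b(y')\bigr),\ (1-\lambda)f_w(y',t)+\lambda\bigl(t-b(y')\bigr)\Bigr).
\]
The last component has the sign of $t-b(y')$, so all these maps have the same unique zero $(y'_*,t_*)$. By (c), the first component of $H_1$ is the corresponding map for $\phi^{\downarrow Y}$. Deforming $b(y')$ linearly to $t_*$ in the last component creates no new zero. The product formula for the degree and induction give the index $+1$.
\end{proof}

\paragraph{Finding the exponent.}
We will linearize the forces, so we need a statement about matrices. An \emph{assembly} of a set $\mathcal L$ of real square matrices is a finite sum of positive multiples of members of $\mathcal L$. Each summand is placed on a set of indices by an injection, and these sets may overlap.

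\begin{lem}\label{lem:mat}
If all principal minors of all assemblies of $\mathcal L$ are nonnegative, then there is a $p\in[1,\infty]$ for which every member of $\mathcal L$ is $p$-accretive.
\end{lem}

\begin{proof}
Suppose that no $p$ works. Diagonal entries are nonnegative, so some member has a nonzero off-diagonal entry. A violation of \eqref{eq:accr} with $c=0$ survives small perturbations of the matrix. So every $p$ also fails for some member of $\mathcal L'=\{A+\varepsilon I\mid A\in\mathcal L,\ \varepsilon>0\}$.

For $A\in\mathcal L'$ and a vector $x$ without zero entries, put
\[
h_{A,x}(s)=\sum_i\sgn(x_i)\,(Ax)_i\,|x_i|^s\qquad(s\in\R).
\]
We claim that each $s_0\in[-\infty,\infty]$ has a neighborhood $U$ and a pair $(A,x)$ such that $h_{A,x'}(s)<0$ for all real $s\in U$ and all $x'$ close to $x$.
\begin{itemize}
\item Let $0<s_0<\infty$ and $p=s_0+1$. The vectors dual to $x\neq0$ are the nonnegative multiples of $(\sgn(x_i)|x_i|^{s_0})_i$. Take a violation for $p$, and perturb $x$ so that it has no zero entries.
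\item Let $s_0=0$. Take a violation $\langle j,Ax\rangle<0$ for $p=1$ with $\|j\|_\infty=1$. Then $j_i=\sgn x_i$ on the support of $x$, and by linearity we may take the other $j_i$ to be $\pm1$. Replace $x$ by $x+\delta j$ for small $\delta>0$.
\item Let $s_0=\infty$. A violation for $p=\infty$ gives an index $i$ with $|x_i|$ maximal and $\sgn(x_i)(Ax)_i<0$. Perturb $x$ so that this maximum is unique and no entry is zero. The term $i$ dominates for large $s$.
\item Let $s_0<s_1<0$. Take $A$ with a nonzero off-diagonal entry in row $i$. Choose $|x_k|>1$ for $k\ne i$ so that $c=\sum_{k\ne i}a_{ik}x_k\neq0$, and put $x_i=-\delta\sgn c$. The term $i$ is $(-|c|+a_{ii}\delta)\delta^s$, while the others stay bounded for $s\le0$. For small $\delta>0$, the sum is negative for all $s\le s_1$.
\end{itemize}

By compactness, finitely many pairs $(A_k,x^k)$ suffice. Choose $\rho>1$ so close to $1$ that each $x^k$ can be replaced by a close enough vector with entries in $\pm\rho^\Z$. Then $h_{A_k,x^k}(s)=P_k(\rho^s)$ for a nonzero Laurent polynomial $P_k$. At each $T>0$ some $P_k$ is negative, and one of them is negative for all small $T>0$.

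We now use two published facts.
\begin{itemize}
\item Suppose that finitely many real polynomials $h_i$ have greatest common divisor $1$, and that at each $T\ge0$ one of them is positive and one is negative. Then $\sum_i g_ih_i=0$ for some polynomials $g_i$ that are positive on $(0,\infty)$ \cite[Theorem 2.1]{Do}.
\item A polynomial that is positive on $(0,\infty)$ has nonnegative coefficients after multiplication by a high power of $1+T$. This is P\'olya's theorem \cite[Theorem 56]{HLP}.
\end{itemize}
Multiply each $P_k$ by a power of $T$ to get a polynomial with nonzero constant term, and apply these facts to the resulting polynomials and the constant $1$. We obtain nonzero Laurent polynomials $Q_k$ with nonnegative coefficients such that every coefficient of $\sum_kQ_kP_k$ is at most zero.

Let $L$ bound the sizes of the $A_k$. We build an assembly $M'$ of $\mathcal L'$ on finitely many indices $(t,l)$, where $t\in\pm\rho^\Z$ and $l\in\Z/L\Z$. For each $k$, each nonzero monomial $cT^m$ of $Q_k$, each sign $\sigma$ and each $l$, add a copy of $c\rho^{-m}A_k$ whose index $i$ is placed at $(\sigma\rho^mx^k_i,\,l+i)$.

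Define $u$ by $u_{(t,l)}=t$, and consider $\sgn(t)(M'u)_{(t,l)}$ with $|t|=\rho^n$. For each $k$, each monomial $cT^m$ and each $i$ with $\rho^m|x^k_i|=\rho^n$, exactly one copy contributes. Its contribution is $c\sgn(x^k_i)(A_kx^k)_i$. The total is the coefficient of $T^n$ in $\sum_kQ_kP_k$, which is at most zero.

Thus $M'$ becomes singular on adding a nonnegative diagonal matrix. So $M+D$ is singular for some assembly $M$ of $\mathcal L$ and some positive diagonal matrix $D$. But
\[
\det(M+D)=\sum_S\det M_{SS}\prod_{v\notin S}D_{vv}\ \ge\ \det D>0 ,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Lemmas~\ref{lem:force} and~\ref{lem:deg} give (a)--(d) and uniqueness. For each domain $X$, let $\mathcal C_X$ be the closure of $\{cF^\phi\mid c>0,\ d(\phi)=X\}$ under locally uniform convergence. By (a), these classes are closed under rigid motions and under positive combinations, including combinations on overlapping domains. Using Riemann sums, we see that they are also closed under convolution with a smooth, compactly supported probability density.

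Let $\mathcal L$ be the set of all Jacobians $Df(z)$ of smooth members $f$ of these classes. The map $y\mapsto\frac12(f(z+y)-f(z-y))$ belongs to the same class as $f$, vanishes at $0$, and has Jacobian $Df(z)$ there. So each assembly $M$ of $\mathcal L$ equals $Dg(0)$ for a smooth $g$ in some $\mathcal C_X$ with $g(0)=0$.

Suppose that $\det M_{SS}<0$. Set the variables outside $S$ to $0$. Then $g_S$ has degree $-1$ on a small ball around $0$, and so does every close enough approximation $cF^\phi_S$. By Lemma~\ref{lem:deg}, the degree of such an approximation is $0$ or $1$. This is a contradiction.

Lemma~\ref{lem:mat} now gives a common exponent $p$ for $\mathcal L$. Integrating along the segment from $y$ to $z$ shows that every smooth member of $\mathcal C_X$ is $p$-accretive. Each $F^\phi$ is a limit of its convolutions, so it is $p$-accretive too.

\emph{The algebra $\Phi_p$.} By the equality case of H\"older's inequality, if $j$ is dual to $u$ then $j_Y$ is dual to $u_Y$ for every $Y$. In particular, $j_vu_v\ge0$. Hence sums of strongly $p$-accretive maps on overlapping domains are strongly $p$-accretive.

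Let $F$ satisfy \eqref{eq:accr} with $c>0$, and fix evidence $x$ with free variables $S$. Padding dual vectors with zeros gives
\[
\|F_S(x,y)-F_S(x,y')\|_p\ge c\|y-y'\|_p .
\]
So $F_S(x,\cdot)$ is injective with closed image. By invariance of domain it is a homeomorphism of $\R^S$. It therefore has a unique zero, and the same estimate shows that this zero is continuous in $x$.

For projection to $Y$, take $y\ne y'$ in $\R^Y$ with extensions $z,z'$, and let $j$ be dual to $y-y'$. We claim that $j$ extends to a vector $\hat\jmath$ dual to $z-z'$.
\begin{itemize}
\item For $1<p<\infty$, this follows from the formula for dual vectors.
\item For $p=1$, use the entries $\|j\|_\infty\sgn(z_v-z'_v)$ outside $Y$.
\item For $p=\infty$, the norm of $z-z'$ is not attained at any $v\notin Y$. Otherwise \eqref{eq:accr}, with a dual vector supported at $v$, would give $z=z'$. So we can pad $j$ with zeros.
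\end{itemize}
Since $F(z)-F(z')$ vanishes outside $Y$,
\[
\langle j,F_Y(z)-F_Y(z')\rangle=\langle\hat\jmath,F(z)-F(z')\rangle\ge c\langle\hat\jmath,z-z'\rangle\ge c\langle j,y-y'\rangle .
\]
Thus $\Phi_p$ is closed under projection. The valuation algebra axioms, equation \eqref{eq:two} and unanimity follow from uniqueness of zeros. Invariance is clear. Each $F_v$ is strictly increasing in $z_v$, which gives (b) and compromise.

\emph{The exponent is determined.} The matrix
\[
A_p=\begin{pmatrix}1-1/p&-1\\0&1/p\end{pmatrix}
\]
is $p$-accretive. This follows from Young's inequality for $1<p<\infty$, and from diagonal dominance by columns or rows for $p=1$ or $p=\infty$. So $A_p+\varepsilon I\in\Phi_p$ for all $\varepsilon>0$.

If $\Phi_p$ admits an exponent $p'$, then uniqueness of the forces shows that $A_p$ is $p'$-accretive. For finite $p'$, testing on $(1,t)$ gives $1-1/p-t+t^{p'}/p\ge0$ for all $t>0$. Equality holds at $t=1$, so the derivative $p'/p-1$ vanishes there, and $p'=p$. For $p'=\infty$, the first row gives $1-1/p\ge1$, so $p=\infty$.
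\end{proof}

The two directions of Theorem~\ref{thm:real} differ only in the word ``strongly''. Adding $\varepsilon z$ to any force, for any $\varepsilon>0$, places it in $\Phi_p$.

\section{Conclusions}

For unanimous extension sets that ignore the names of the variables, the objective function of dynamic programming is replaced in general by an additive pairwise comparison. On a finite frame with interchangeable values, the objective function can always be recovered. On the real line, under the hypotheses of Theorem~\ref{thm:real}, the solutions are zeros of $\ell_p$-accretive maps, and each exponent gives a different algebra.

These results do not cover configuration systems other than variable systems. Nor do they cover formalisms, such as bottleneck optimization, that satisfy only the one-directional form of piecewise extensibility. For finite frames without symmetry between the values, Theorem~\ref{thm:any} applies. It remains open to describe explicitly the comparisons that can occur there.

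\begin{thebibliography}{99}
\bibitem{BP} M.~Barczy and Zs.~P\'ales. Axiomatic characterisation of generalized $\psi$-estimators. arXiv:2409.16240, 2024.
\bibitem{BB} U.~Bertel\`e and F.~Brioschi. \emph{Nonserial Dynamic Programming}. Academic Press, 1972.
\bibitem{DJPB} A.~Davydov, S.~Jafarpour, A.~V. Proskurnikov and F.~Bullo. Non-Euclidean monotone operator theory and applications. \emph{J. Mach. Learn. Res.} 25, 2024. arXiv:2303.11273.
\bibitem{Dei} K.~Deimling. \emph{Nonlinear Functional Analysis}. Springer, 1985.
\bibitem{Den} E.~V. Denardo. Contraction mappings in the theory underlying dynamic programming. \emph{SIAM Review} 9, 1967.
\bibitem{Do} R.~Dong. Solving homogeneous linear equations over polynomial semirings. \emph{STACS}, 2023. arXiv:2209.13347.
\bibitem{Fi} P.~C. Fishburn. Nontransitive measurable utility. \emph{J. Math. Psychology} 26, 1982.
\bibitem{Fu} L.~Fuchs. \emph{Partially Ordered Algebraic Systems}. Pergamon, 1963.
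\bibitem{GMW} R.~Gopalakrishnan, J.~R. Marden and A.~Wierman. Potential games are necessary to ensure pure Nash equilibria in cost sharing games. \emph{Math. Oper. Res.} 39, 2014.
\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, 2nd edition, 1952.
\bibitem{KS} S.~Z. Khong and A.~van der Schaft. On the converse of the passivity and small-gain theorems for input-output maps. \emph{Automatica} 97, 2018. arXiv:1707.00148.
\bibitem{MS} D.~Monderer and L.~S. Shapley. Potential games. \emph{Games Econ. Behav.} 14, 1996.
\bibitem{My} R.~B. Myerson. Axiomatic derivation of scoring rules without the ordering assumption. \emph{Soc. Choice Welf.} 12, 1995.
\bibitem{Pi} M.~Pivato. Variable-population voting rules. \emph{J. Math. Econ.} 49, 2013.
\bibitem{PK} M.~Pouly and J.~Kohlas. \emph{Generic Inference: A Unifying Theory for Automated Reasoning}. Wiley, 2011.
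\bibitem{RC} J.~Roca-Lacostena and J.~Cerquides. Even more generic solution construction in Valuation-Based Systems. arXiv:1402.6560, 2014.
\bibitem{RCP} J.~Roca-Lacostena, J.~Cerquides and M.~Pouly. Sufficient and necessary conditions for Dynamic Programming in Valuation-Based Systems. arXiv:1508.03523, 2015.
\bibitem{Sh} P.~P. Shenoy. Axioms for dynamic programming. In \emph{Computational Learning and Probabilistic Reasoning}. Wiley, 1996.
\bibitem{Sm} J.~H. Smith. Aggregation of preferences with variable electorate. \emph{Econometrica} 41, 1973.
\bibitem{Yo} H.~P. Young. Social choice scoring functions. \emph{SIAM J. Appl. Math.} 28, 1975.
\end{thebibliography}

\end{document}
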